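# The Price of Convex Precinct Losses in Poisson-Binomial Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact and Normal-approximate likelihoods for Poisson-Binomial logistic regression both lead to non-convex problems. We bound what is lost by replacing them with a sum of smooth convex precinct losses. Consider $n$ precincts of $m$ voters, with bounded covariates, an intercept, and uniformly curved mean surfaces. If each loss is convex and Fisher consistent on a fixed ball, the asymptotic variance is at least $e^{\Omega(m)}/n$. For well-differentiated precincts this is sharp up to the constant in the exponent, while the Normal approximation achieves $O(1/(nm))$. Without Fisher consistency, convex losses of polynomial condition number on a fixed number of precinct compositions have worst-case bias at least $m^{-1/2}$ up to logarithmic factors, however often the precincts are replicated.

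## 1. Introduction

Election returns report how each precinct voted, and voterfiles describe who lives there. Ecological inference, which goes back to Goodman [9], uses the two to learn about individual voters. A natural model gives each voter a logistic probability of choosing a candidate, so that each precinct's tally is Poisson-Binomial.

Rosenman and Viswanathan [12] proposed fitting this model through a Normal approximation, and Rosenman [11] observed that the exact likelihood is not log-concave. Fishman and Rosenman [8] applied the approximation to hundreds of U.S. elections and studied its geometry through the surfaces on which a precinct's mean or variance is constant. They argue that the non-convexity belongs to the problem itself, because the exact likelihood shares it. That comparison involves only two objectives. It leaves open whether a third could be convex and nearly as accurate. In linear regression with Cauchy errors, for example, the best convex loss keeps more than 87% of the efficiency of maximum likelihood [6].

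We show that sums of convex precinct losses offer no such improvement here. The obstruction is curvature of the mean surfaces, which is present at almost every parameter unless all voters in the precinct have the same covariates. For bounded designs with an intercept and uniformly curved mean surfaces, convexity and Fisher consistency force a variance exponential in the precinct size (Theorem 2). Giving up Fisher consistency leaves a bias of nearly $m^{-1/2}$ for well-conditioned losses (Theorem 3). Explicit losses nearly attain both bounds on well-differentiated designs, the second on a small ball (Theorem 4).

App. A gives an example and compares these results with earlier limits on convex estimation. App. B contains the proofs.

## 2. Precinct Losses for Poisson-Binomial Logistic Regression

There are $n$ precincts with $m$ voters each. Voter $j$ in precinct $i$ has covariates $x_{ij}\in\mathbb R^d$ and casts an independent vote $V_{ij}\sim\mathrm{Bern}(\sigma(x_{ij}^\top\beta^*))$, where $\sigma(z)=1/(1+e^{-z})$. We observe the covariates, which we treat as fixed, and the counts $Y_i=\sum_jV_{ij}$.

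Write $\mu_i(\beta)$ and $\varsigma_i(\beta)^2$ for the mean and variance of $Y_i$. Let $h_i=\mu_i/m$ be the expected vote share and $\bar x_i$ the average covariate vector. We work on a closed ball $U$ with center $\beta_0$ and radius $0<\rho\le1$.

**Assumption 1 (Bounded design)** *Every $x_{ij}$ has first coordinate $1$ and satisfies $\|x_{ij}\|\le B$. Also $\|\beta_0\|\le B$.*

The mean surface of [8] is $\mathcal M_i=\{\beta:\mu_i(\beta)=\mu_i(\beta_0)\}$. We require it to bend in at least one direction.

**Assumption 2 (Curved mean surfaces)** *For each $i$ there is a unit vector $v$ with $v^\top\nabla h_i(\beta_0)=0$ and $|v^\top\nabla^2h_i(\beta_0)v|\ge\kappa>0$.*

**Lemma 1** *A precinct containing two different covariate vectors satisfies Assumption 2, for some $\kappa>0$, at Lebesgue-almost every $\beta_0$.*

The function $h_i$ depends only on the precinct's covariate distribution, so $\kappa$ does not shrink as a precinct of fixed composition grows.

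We study estimators that minimize $\sum_iL_i(\beta;Y_i)$. Each *precinct loss* $L_i(\cdot;y)$ is a deterministic $C^2$ function on a neighborhood of $U$, and may depend on the covariates in any way. Its risk is
$$R_i(\beta;\beta^*)=\mathbb E_{\beta^*}L_i(\beta;Y_i).$$
The loss is *Fisher consistent* if every $\beta^*\in U$ minimizes $R_i(\cdot;\beta^*)$ over $U$. Both the exact negative log-likelihood and the approximation of [8],
$$L_i^{\rm Normal}(\beta;y)=\frac12\log\varsigma_i(\beta)^2+\frac{(y-\mu_i(\beta))^2}{2\varsigma_i(\beta)^2},$$
have this property for every $m$.

For Fisher consistent losses, we measure accuracy at $\beta^*=\beta_0$ by the usual asymptotic covariance of an M-estimator [14, Ch. 5]:
$$\mathcal V=\Big(\sum_iH_i\Big)^{-1}\Big(\sum_i\Gamma_i\Big)\Big(\sum_iH_i\Big)^{-1},\qquad H_i=\nabla^2R_i(\beta_0;\beta_0),\quad\Gamma_i=\mathrm{Cov}_{\beta_0}\nabla L_i(\beta_0;Y_i).$$
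Derivatives of $L_i$ and $R_i$ are taken in the first argument.

We impose convexity and consistency precinct by precinct. This is forced for any rule that builds each loss from its own precinct's covariates and is meant to work on all datasets, since a dataset could consist of copies of one precinct.

## 3. Lower Bounds via Curvature of the Mean Surface

Our first result needs less than convexity of the loss. It is enough that the risk be quasi-convex, meaning that its sublevel sets are convex.

**Theorem 2 (Exponential variance)** *Let Assumptions 1 and 2 hold. Suppose every $L_i$ is Fisher consistent and $R_i(\cdot;\beta^*)$ is quasi-convex on $U$ for every $\beta^*\in U$. If $\sum_iH_i$ is invertible, then*
$$\operatorname{tr}\mathcal V\ \ge\ \frac{c\,\rho^6\exp(c\,m\rho^3)}{n},$$
*where $c>0$ depends only on $B$ and $\kappa$.*

The bound holds in every dimension $d\ge2$. It also survives on shrinking neighborhoods: if $\rho^3m/\log m\to\infty$, then $n\operatorname{tr}\mathcal V$ exceeds every power of $m$.

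One might instead accept a small bias. Fix a list of $J$ precincts and weights $w\in\{1,2\}^J$, and consider an election containing $kw_i$ independent copies of precinct $i$. As $k\to\infty$, every limit point of the estimator on $U$ almost surely minimizes $\sum_iw_iR_i(\cdot;\beta^*)$. The same losses are used for all $w$.

**Theorem 3 (Bias floor)** *Let $J$ precincts satisfy Assumptions 1 and 2, and let $\exp(-m^{1/18})\le\lambda\le1$. Suppose $\|\nabla L_i(\beta;y)\|\le1$ for all $i$, all $y$ and all $\beta\in U$. Suppose also that for every $\beta^*\in U$:*

*(i) each $R_i(\cdot;\beta^*)$ is convex on $U$;*

*(ii) $J^{-1}\sum_i\nabla^2R_i(\beta;\beta^*)\succeq\lambda I$ for all $\beta\in U$ with $\|\beta-\beta^*\|\le m^{-1/2}$.*

*Then for $m\ge m_0$ there are $\beta^*\in U$ and $w\in\{1,2\}^J$ such that every minimizer $\bar\beta$ of $\sum_iw_iR_i(\cdot;\beta^*)$ over $U$ satisfies*
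$$\|\bar\beta-\beta^*\|\ \ge\ \frac{c}{\sqrt m\,\log^6(m/\lambda)}.$$
*The constants $c>0$ and $m_0$ depend only on $B,\kappa,\rho,J$.*

The gradient bound is a normalization, and $1/\lambda$ plays the role of a condition number. When it is polynomial in $m$, the floor is $m^{-1/2}$ up to logarithms.

For upper bounds we need the precincts to differ from one another.

**Assumption 3 (Differentiated precincts)** *The averages over precincts of $\nabla h_i(\beta_0)\nabla h_i(\beta_0)^\top$ and of $\bar x_i\bar x_i^\top$ are both at least $\nu I$, where $\nu>0$.*

**Theorem 4 (Upper bounds)** *Under Assumptions 1 and 3 the following hold, with $C$ depending only on $B$ and $\nu$.*

*(i) The Normal approximation has $\operatorname{tr}\mathcal V\le C/(nm)$.*

*(ii) The loss*
$$\mathbb 1\{y=0\}\log(1+e^{m\bar x_i^\top\beta})+\mathbb 1\{y=m\}\log(1+e^{-m\bar x_i^\top\beta})$$
*is convex and Fisher consistent on $\mathbb R^d$, and has $\operatorname{tr}\mathcal V\le Ce^{Cm}/n$.*

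*(iii) If $\rho\le\nu/(12B^3)$, the loss*
$$\frac1{3B^2}\Big(\sqrt{(y/m-h_i(\beta))^2+1/m}+B^2\|\beta-\beta_0\|^2\Big)$$
*is $1$-Lipschitz and $\frac13$-strongly convex on $U$. In the setting of Theorem 3, it has $\|\bar\beta-\beta^*\|\le C/\sqrt m$ for all $w$ and all $\beta^*\in U$.*

The loss in (ii) discards every precinct that is not unanimous. Under all three assumptions, no convex Fisher consistent loss on a fixed ball improves on it by more than the constant in the exponent.

An idealized calculation shows where the lower bounds come from. Regard $T(Y)=-\nabla L(\beta_0;Y)$ as a statistic and set $\Phi(\beta)=\mathbb E_\beta T(Y)$. When $\beta$ is the truth, the expected descent direction at $\beta_0$ cannot point away from it:
$$\langle\Phi(\beta),\beta-\beta_0\rangle\ge0.\tag{1}$$
Use coordinates $(t,b)$ along the intercept and a curved tangent direction, and pretend that the law of $Y$ depends only on $u=t+b^2$. For $u>0$, condition (1) at $(u,0)$ gives $\Phi_1(u)\ge0$. Adding (1) at the two points $(u-b^2,\pm b)$, with $b^2>u$, gives $\Phi_1(u)\le0$. Hence $\Phi_1(u)=0$, and then $\Phi_2(u)=0$ as well. The gradient carries no signal.

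In the real model these three points give different variances and higher cumulants, which a loss could try to exploit. The main step in the proof of Theorem 2 is to spread the intercept at each point with positive weights that cancel all these differences up to an exponentially small error.

## 4. Conclusion

When mean surfaces are curved, a sum of convex precinct losses pays for convexity with exponential variance if it is Fisher consistent, and with persistent worst-case bias if it is well conditioned. This supports the choice in [8] to keep a non-convex objective and adapt the optimizer.

The bounds are statistical and do not assert computational hardness. They allow a sum of non-convex losses to be convex near the truth, as observed in [8]. They do not cover losses rebuilt from a pilot estimate, or convexity in coordinates other than $\beta$. Our constants are not optimized, so the results describe growth in $m$ rather than numerical guarantees for a given election. The exact exponent in Theorem 2 and the logarithmic factor in Theorem 3 remain open.

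## Appendix A. Context

### A.1. A Design Satisfying All Three Assumptions

Take $x_{ij}=(1,u_{ij})$ with $u_{ij}\in[0,1]$, and $\beta_0=(-1,0)$. Then $\nabla h_i(\beta_0)=\sigma'(-1)\bar x_i$, and the quantity in Assumption 2 equals
$$\sigma''(-1)\operatorname{Var}_j(u_{ij})/(1+\bar u_i^2).$$
So $B,\kappa,\nu$ can be chosen independently of $m$ and $n$ whenever the within-precinct variances, and the variance of $\bar u_i$ across precincts, are bounded away from zero.

Some condition like Assumption 2 is necessary. If all voters in a precinct share their covariates, the count is Binomial and the negative log-likelihood is itself convex.

### A.2. Comparison Against Other Limits on Convex Estimation

For this model, [8, 11] establish non-convexity of particular objectives. We know of no earlier lower bound covering all convex precinct losses.

The closest work in spirit is that of Feng et al. [6], who find the best asymptotic variance among convex functions of the residual in linear regression. Barriers for convex methods are also known in high-dimensional and heteroskedastic linear regression [2, 3] and in crowdsourcing [13]. Our obstruction is different from those in linear regression. The noise here is nearly Normal, the dimension can be two, and the difficulty comes from curved level sets of the mean.

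Treating the gradient at a fixed report as a statistic is an idea from convex calibration and elicitation [7, 10]. There it bounds the dimension of a consistent surrogate. Here consistent convex losses exist in dimension $d$, and the question is their efficiency.

In learning from label proportions, there are unbiased bag losses whose variance does not grow with the bag size [1]. Their unbiasedness averages over bags drawn from a common population, whereas we condition on each precinct's covariates, as in [8].

Our proofs use the classical saddlepoint method [4] and a simple case of propagation of smallness for analytic functions (see [15]). We prove the versions we need. Theorem 4(iii) uses the familiar combination of sharpness and weak convexity (see [5]).

## Appendix B. Methods

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $B$ and $\kappa$, and may change from line to line. When studying one precinct we drop the index $i$. We call $u$ *tangent* if $u^\top\nabla h(\beta_0)=0$, and write
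$$\kappa_u=u^\top\nabla^2h(\beta_0)u,\qquad\tau=e_1^\top\nabla h(\beta_0)=\varsigma(\beta_0)^2/m\ge c.$$
Every unit vector is the sum of a tangent vector and a multiple of $e_1$, both of bounded length.

Exchanging the two parties replaces $\beta$ by $-\beta$ and $T(y)$ by $-T(m-y)$. This preserves the left side of (1) and reverses the sign of $\kappa_v$. We may therefore assume $\kappa_v\ge\kappa$.

### B.1. Positive Mixtures of Exponentials

The first lemma serves two purposes. It approximates Poisson-Binomial probabilities, and it supplies the weights on the intercept.

**Lemma 5** *Let $K,a>0$, and let $f$ be holomorphic on $|\zeta|<3a$ with $|f''-K|\le K/10$. Define*
$$\phi_f(t)=\frac M{2\pi i}\int_{-ia}^{ia}e^{M(f(\zeta)-t\zeta)}\,d\zeta.$$
*The following hold for large $M$, with constants depending only on positive upper and lower bounds for $K$ and $a$.*

*(i) For complex $t$ with $|t-f'(0)|\le Ka/20$, the equation $f'(\zeta)=t$ has a unique solution $\zeta_t$ in $|\zeta|\le a/18$. With $I(t)=t\zeta_t-f(\zeta_t)$,*
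$$\phi_f(t)=\Big(\frac M{2\pi f''(\zeta_t)}\Big)^{1/2}e^{-MI(t)}\big(1+O(M^{-1/2})\big).$$

*(ii) Suppose $f$ is real on the real axis, and let $\mathcal I_f$ be the real interval $|t-f'(0)|\le Ka/20$. On $\mathcal I_f$ we have $\phi_f(t)\ge e^{M(f(0)-(t-f'(0))^2/K)}$. For complex $|x|\le a/80$,*
$$\Big|\int_{\mathcal I_f}e^{Mtx}\phi_f(t)\,dt-e^{Mf(x)}\Big|\le Ce^{-MKa^2/2000}\,\big|e^{M(f(0)+f'(0)x)}\big|.$$

**Proof** Subtract the affine part of $f$ and rescale, replacing $M$ by $MKa^2$. This reduces the lemma to $f(0)=f'(0)=0$ and $K=a=1$.

(i) The map $\zeta\mapsto t+\zeta-f'(\zeta)$ is a contraction of the disc $|\zeta|\le1/18$, which gives $\zeta_t$. By Taylor's formula,
$$f(\zeta)-t\zeta+I(t)=\tfrac12(\zeta-\zeta_t)^2(1+\vartheta(\zeta)),\qquad|\vartheta|\le1/10.$$
Deform the contour to $-i\to\zeta_t-i\to\zeta_t+i\to i$. On the two short segments this expression has real part at most $-1/3$. At $\zeta=\zeta_t+i\theta$ it equals $-f''(\zeta_t)\theta^2/2+O(|\theta|^3)$. Both it and its quadratic part have real part at most $-0.45\theta^2$. The integral over $\theta$ therefore differs from $(2\pi/(Mf''(\zeta_t)))^{1/2}$ by at most
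$$C\int_{\mathbb R}M|\theta|^3e^{-0.45M\theta^2}d\theta+Ce^{-cM}=O(1/M).$$

(ii) The function $\phi_f$ is real on $\mathcal I_f$ by conjugate symmetry. Since $f(\zeta)\ge0.45\zeta^2$ for real $\zeta$, we have $I(t)\le t^2$, and the lower bound follows from (i).

Integrating first in $t$ gives
$$\int_{\mathcal I_f}e^{Mtx}\phi_f(t)\,dt=\frac1{2\pi i}\int_{-i}^ie^{Mf(\zeta)}\,\frac{e^{M(\zeta-x)/20}-e^{-M(\zeta-x)/20}}{\zeta-x}\,d\zeta.$$
The integrand is holomorphic, so we may use the path $-i\to\frac1{20}-i\to\frac1{20}+i\to i$. We have $\operatorname{Re}f(s+i\theta)\le0.55s^2-0.45\theta^2$, so on this path
$$\operatorname{Re}\big(f(\zeta)-(\zeta-x)/20\big)\le-\frac{0.45}{400}+\frac1{1600}=-\frac1{2000}.$$
Also $|\zeta-x|\ge3/80$. This bounds the second term of the numerator. For the first term, move the path to its mirror image in the imaginary axis. We collect the residue $e^{Mf(x)}$, and the remaining integral obeys the same bound. ■

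### B.2. A Three-Line Cancellation

The next lemma is the rigorous form of the calculation in Section 3. The term $\gamma xb^2$ represents curvature of the mean surface, and $\alpha x^2b$ represents the change in variance along it.

**Lemma 6** *For each $\Lambda\ge1$ there are positive constants $D,\varepsilon,M_0,c,C$ with the following property. Let $M\ge M_0$, and let $\alpha,\gamma$ be real with $|\alpha|\le\Lambda$ and $1/\Lambda\le\gamma\le\Lambda$. Let $X,Z_1,Z_2$ be real random variables with $|X|\le\varepsilon$ and $\mathbb E|Z_1|,\mathbb E|Z_2|\le1$. Let $k$ and $G$ be holomorphic near the closed polydisc $\mathbb D\subset\mathbb C^2$ of radius $D$ about the origin, and real at real points. Suppose that on $\mathbb D$:*

*(a) $k(x,0)=0$ and $|k(x,b)-\alpha x^2b-\gamma xb^2|\le\varepsilon$;*

*(b) $\big|G(t,b)-\mathbb E[(tZ_1+bZ_2)e^{M(tX+k(X,b))}]\big|\le e^{-M}$;*

*(c) $G\ge0$ at real points.*

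*Then $|\partial_t^2G(0,0)|+|\partial_b^2G(0,0)|\le Ce^{-cM}$.*

**Proof** Set $K=4\Lambda+1$, $a=1/(12K\Lambda)$, $c_1=a^2/2000$ and $D_0=5\Lambda$. We will choose $D\ge D_0$ first, then $\varepsilon$ small, then $M_0$ large. The constants in Steps 1 and 2 depend only on $\Lambda$.

*Step 1: choosing the weights.* Fix $b\in[1,2]$ and define
$$W(x)=e^{M(\gamma x+Kx^2)/2},\qquad f_\pm(x)=\tfrac12(\gamma x+Kx^2)-k(x,\pm b),\qquad A=-f_+'-f_-'.$$
By (a) and Cauchy's estimates, on $|x|<3a$,
$$f_\pm(0)=O(\varepsilon),\qquad f_\pm'(0)=\tfrac\gamma2-\gamma b^2+O(\varepsilon),\qquad f_\pm''(x)=K\mp2\alpha b+O(\varepsilon),$$
$$A(x)=\gamma(2b^2-1)-2Kx+O(\varepsilon).$$
In particular $\operatorname{Re}A\ge\gamma/4$ there, so we can define
$$f_0(x)=\tfrac12(\gamma x+Kx^2)+M^{-1}\log A(x).$$

Lemma 5 applies to $f_\pm$ with $K\mp2\alpha b\in[1,2K]$ in place of $K$, and to $f_0$ with $K$. It gives positive weights $\phi_\pm,\phi_0$ on intervals $\mathcal I_\pm\subset[-D_0,D_0]$ and $\mathcal I_0\subset[\gamma/4,\gamma]$. For each of the three functions $f$,
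$$\int_{\mathcal I_f}e^{Mtx}\phi_f(t)\,dt=e^{Mf(x)}+O(e^{-c_1M+C\varepsilon M}),\qquad|x|\le2\varepsilon.$$
Take $M\ge1/\varepsilon$ and differentiate using Cauchy's estimate. For $|x|\le\varepsilon$ this gives $\int te^{Mtx}\phi_f(t)\,dt=f'(x)e^{Mf(x)}$, with an error of the same order. Setting $x=0$ in the display shows that each weight has mass $O(e^{C\varepsilon M})$.

*Step 2: cancellation.* Integrate (b) against the weights, using $|k(X,\pm b)|\le C\varepsilon$. For small $\varepsilon$,
$$\int_{\mathcal I_\pm}G(t,\pm b)\phi_\pm(t)\,dt=\mathbb E\big[(f_\pm'(X)Z_1\pm bZ_2)W(X)\big]+O(e^{-c_1M/2}),$$
$$\int_{\mathcal I_0}G(t,0)\frac{\phi_0(t)}t\,dt=\mathbb E\big[A(X)Z_1W(X)\big]+O(e^{-c_1M/2}).$$
The three expectations sum to zero. The three integrals are nonnegative by (c), because $\mathcal I_0$ lies in the positive half-line. Hence each integral is $O(e^{-c_1M/2})$.

Every $t$ with $|t-\gamma/2+\gamma b^2|\le\sqrt{c_1}/4$ lies in $\mathcal I_+$ and has $\phi_+(t)\ge e^{-c_1M/4}$, by Lemma 5(ii). As $b$ ranges over $[1,2]$, these points $(t,b)$ cover an axis-parallel square $S\subset[-D_0,D_0]^2$ whose side depends only on $\Lambda$. Thus
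$$\int_S|G|\le Ce^{-c_1M/4}.$$

*Step 3: moving to the origin.* There is $C_1=C_1(\Lambda)\ge2$ such that every polynomial $P$ of degree at most $N$, where $N\ge1$, satisfies $|P|\le C_1^N\int_S|P|$ on the unit polydisc. To see this, expand $P$ in products of Legendre polynomials adapted to $S$. Each coefficient is at most $(2N+1)^2|S|^{-1}\int_S|P|$, and each product is at most $C^N$ on the unit polydisc.

Set $D=eC_1D_0$ and $N=\lfloor c_1M/(8\log C_1)\rfloor$. Let $P$ be the Taylor polynomial of $G$ at the origin, of total degree $N$. Cauchy's estimate along complex lines gives $|G-P|\le(eC_1)^{-N}\sup_{\mathbb D}|G|$ on $S$. By (a) and (b), $\sup_{\mathbb D}|G|\le3De^{C_2\varepsilon M}$, where $C_2$ depends only on $\Lambda$ and $D$. So on the unit polydisc,
$$|P|\le Ce^{-c_1M/8}+Ce^{-N+C_2\varepsilon M}.$$
Choose $\varepsilon$ so that $C_2\varepsilon M\le N/2$ for large $M$. The second derivatives of $P$ and $G$ agree at the origin, so Cauchy's estimate completes the proof. ■

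### B.3. The Variance Bound

**Proposition 7** *Consider one precinct satisfying Assumptions 1 and 2. Let $T:\{0,\dots,m\}\to\mathbb R^d$ have $\mathbb E_{\beta_0}T=0$, and suppose $g(\beta)=\langle\mathbb E_\beta T,\beta-\beta_0\rangle$ is nonnegative on $U$. Then*
$$\|\nabla^2g(\beta_0)\|_{\rm op}\le C\rho^{-3}e^{-cm\rho^3}\big(\mathbb E_{\beta_0}\|T\|^2\big)^{1/2}.$$

**Proof** By scaling, assume $\mathbb E_{\beta_0}\|T\|^2=1$. Put $r=r_0\rho$ and $M=mr^3$, where $r_0$ is a small constant chosen below.

The Jacobian of $\mathbb E_\beta T$ at $\beta_0$ is the covariance of $T$ with $\sum_jx_jV_j$, so $\|\nabla^2g(\beta_0)\|_{\rm op}\le C\sqrt m$. This proves the claim when $M$ is bounded by a constant. We may therefore take $M$, and hence $m$, to be large.

*Step 1: the law of the count.* For small complex $b$, let $q_j=\sigma(x_j^\top(\beta_0+bv))$, and let $P_b(y)$ be the coefficient of $z^y$ in $\prod_j(1-q_j+q_jz)$. Define
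$$\xi_y=\frac ym-h(\beta_0),\qquad F_b(\zeta)=\frac1m\sum_j\log(1-q_j+q_je^\zeta)-\zeta h(\beta_0).$$
Choose a small constant $a$, and then restrict $b$ to a small disc of constant radius. We can arrange that $|F_b''-\tau|\le\tau/10$ on $|\zeta|<3a$, and that $|1-q_j+q_je^{i\theta}|\le1-c$ for $a\le|\theta|\le\pi$. Fourier inversion and Lemma 5(i), with $m$ in place of $M$, give constants $c_0,r_1>0$ such that
$$P_b(y)=m^{-1/2}e^{-mI(\xi_y,b)+\psi(\xi_y,b)}+O(e^{-c_0m}),\qquad|\xi_y|,|b|\le r_1.\tag{2}$$
Here $I(\cdot,b)$ is the function of Lemma 5(i) for $F_b$, and $\psi(x,b)$ is the principal logarithm of $m^{-1/2}\phi_{F_b}(x)e^{mI(x,b)}$. Both are holomorphic and uniformly bounded on $|x|,|b|<2r_1$, and real at real points.

Let $s(b)=F_b'(0)=\kappa_vb^2/2+O(|b|^3)$. Both $I$ and $\partial_xI$ vanish at $x=s(b)$, and $\partial_x^2I=1/F_b''(\zeta_x)$. Therefore
$$I(x,b)=(x-s(b))^2Q(x,b),\qquad Q(0,0)=1/(2\tau),\tag{3}$$
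with $Q$ holomorphic and bounded. Shrink $r_1$ so that $cx^2\le I(x,0)\le c_0/2$ for real $|x|\le r_1$. Then (2) gives
$$\|T(y)\|\le P_0(y)^{-1/2}\le Cm^{1/4}e^{mI(\xi_y,0)/2},\qquad|\xi_y|\le r_1.\tag{4}$$

*Step 2: rescaling.* Define
$$k(x,b)=\frac{I(rx,0)-I(rx,rb)}{r^3}+\frac{\psi(rx,rb)-\psi(rx,0)}M,$$
$$G(t,b)=\sum_y\langle T(y),rte_1+bv\rangle\,P_{rb}(y)\,e^{mr^2t\xi_y}.$$
Let $\alpha=-\partial_bQ(0,0)$ and $\gamma=\kappa_v/(2\tau)$. These satisfy the bounds of Lemma 6 for some $\Lambda=\Lambda(B,\kappa)$, which fixes $D$ and $\varepsilon$. By (3), on $\mathbb D$,
$$k(x,b)=\alpha x^2b+\gamma xb^2+O(r+1/M).$$
So (a) holds when $r_0$ is small and $M$ is large.

For real $(t,b)\in\mathbb D$, the point $\beta=\beta_0+r^2te_1+rbv$ lies in $U$ if $r_0\le1/(2D)$. Shifting the intercept exponentially tilts the law of $Y$. Hence
$$G(t,b)=r^{-1}g(\beta)\sum_yP_{rb}(y)e^{mr^2t\xi_y},\tag{5}$$
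which gives (c).

*Step 3: discarding the tails.* Let $Y\sim P_0$. On the event $|\xi_Y|\le\varepsilon r$, set
$$(X,Z_1,Z_2)=\big(\xi_Y/r,\ r\langle T(Y),e_1\rangle,\ \langle T(Y),v\rangle\big),$$
and set all three to zero otherwise. For counts in this event, the leading term of (2) for $P_{rb}$ is exactly $e^{Mk(X,b)}$ times the leading term for $P_0$. The error in (b) therefore has three sources, which we bound uniformly on $\mathbb D$ for small $r_0$.

- *Counts with $|\xi_y|>r_1$.* Comparing the probabilities voter by voter gives $|P_{rb}(y)e^{mr^2t\xi_y}|\le e^{Cmr}P_0(y)$. By Cauchy–Schwarz and Hoeffding's inequality, these counts contribute at most $Ce^{Cmr-mr_1^2}\le Ce^{-cm}$.
- *The remainders in (2).* By (4), they contribute at most $Cm^{5/4}e^{-3c_0m/4+Cmr^2}\le Ce^{-cm}$.
- *Leading terms with $\varepsilon r<|\xi_y|\le r_1$.* Here (3) gives $I(\xi_y,rb)=(1+O(r))I(\xi_y,0)$, and $|r^2t\xi_y|=O(r)I(\xi_y,0)$. By (4), each term is at most $Ce^{-mI(\xi_y,0)/4}\le Ce^{-cmr^2}$.

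Since $mr^2=M/r\le m\le(M/r)^3$, the total is at most $C(M/r)^3e^{-cM/r}$. This is below $e^{-M}$ for small $r_0$, so (b) holds.

*Step 4: conclusion.* Both $g$ and $\nabla g$ vanish at $\beta_0$. By (5), the two derivatives in Lemma 6 are $r^3e_1^\top\nabla^2g(\beta_0)e_1$ and $rv^\top\nabla^2g(\beta_0)v$. This proves the required bound in the directions $e_1$ and $v$.

For a small constant $c'$ and any unit tangent $u$, the normalization of $v+c'u$ is tangent and has curvature at least $\kappa/2$. The same argument applies to it. Since $g\ge0$, the Hessian is positive semidefinite, so $u\mapsto(u^\top\nabla^2g(\beta_0)u)^{1/2}$ is a seminorm. The triangle inequality extends the bound to all unit tangent vectors, and then to all unit vectors. ■

**Proof of Theorem 2** Take $T=-\nabla L_i(\beta_0;\cdot)$. The quasi-convex function $R_i(\cdot;\beta)$ is minimized at $\beta$, so it is nondecreasing along the segment from $\beta$ to $\beta_0$. This gives (1).

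Fisher consistency gives $\mathbb E_\beta\nabla L_i(\beta;Y_i)=0$ in the interior of $U$. Thus $\mathbb E_{\beta_0}T=0$. Differentiating the same identity shows that the Jacobian of $\mathbb E_\beta T$ at $\beta_0$ is $H_i$, so $\nabla^2g(\beta_0)=2H_i$.

Proposition 7 now gives $\|H_i\|_{\rm op}\le\epsilon_m(\operatorname{tr}\Gamma_i)^{1/2}$ with $\epsilon_m=C\rho^{-3}e^{-cm\rho^3}$. By Cauchy–Schwarz,
$$\operatorname{tr}\mathcal V\ge\frac{\sum_i\operatorname{tr}\Gamma_i}{\|\sum_iH_i\|_{\rm op}^2}\ge\frac{\sum_i\operatorname{tr}\Gamma_i}{\epsilon_m^2\big(\sum_i\sqrt{\operatorname{tr}\Gamma_i}\big)^2}\ge\frac1{n\epsilon_m^2}.\qquad■$$

### B.4. The Bias Bound

Without Fisher consistency, (1) holds only approximately. We need a bound that is linear in the violation.

**Proposition 8** *Consider one precinct satisfying Assumptions 1 and 2, with $m$ large. Let $N$ be an integer with $\log m\le N\le m^{1/17}$. Let $\|T(y)\|\le1$ for all $y$, and set $\Phi(\beta)=\mathbb E_\beta T$. Suppose that for some $\eta\ge0$,*
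$$\langle\Phi(\beta),\beta-\beta_0\rangle\ge-\eta\|\beta-\beta_0\|\quad\text{whenever }\|\beta-\beta_0\|\le N^{-4}.$$
*Then for $\|\beta-\beta_0\|\le\delta\le m^{-1/2}N^{-6}$,*
$$\|\Phi(\beta)-\Phi(\beta_0)\|\le C\sqrt m\,\delta N^6\eta+Ce^{-N}.$$

**Proof** *Step 1: representation by a polynomial.* Put
$$\Delta_\beta(\zeta)=\log\mathbb E_\beta e^{\zeta Y/\sqrt m}-\log\mathbb E_{\beta_0}e^{\zeta Y/\sqrt m}=\sum_{k\ge1}d_k\zeta^k.$$
This is holomorphic and bounded by $Cm\|\beta-\beta_0\|$ on $|\zeta|\le c\sqrt m$. Hence
$$|d_k|\le m\|\beta-\beta_0\|(C/\sqrt m)^k.\tag{6}$$
In this proof we write $s(\beta)=d_1=(\mu(\beta)-\mu(\beta_0))/\sqrt m$. Consider $\beta$ with $\|\beta-\beta_0\|\le N^{-4}$ and $|s(\beta)|\le1$.

Let $\chi_\beta(\theta)=\mathbb E_\beta e^{i\theta Y}$ and $\hat T(\theta)=\sum_yT(y)e^{-i\theta y}$. Then
$$\Phi(\beta)=\frac1{2\pi}\int_{-\pi}^\pi\chi_\beta(\theta)\hat T(\theta)\,d\theta,\qquad|\chi_\beta(\theta)|\le e^{-cm\theta^2},\quad\|\hat T(\theta)\|\le m+1.$$
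For a large constant $C_3$, restricting the integral to $|\theta|\le C_3\sqrt{N/m}$ costs $O(me^{-2N})$. On that range $\chi_\beta(\theta)=\chi_{\beta_0}(\theta)e^{\Delta_\beta(i\sqrt m\theta)}$.

By (6), $|\Delta_\beta|\le C\sqrt N$ on $|\zeta|\le e^3C_3\sqrt N$. So the degree-$N$ Taylor polynomial of $e^{\Delta_\beta}$ has error $O(e^{-2N})$ on $|\zeta|\le C_3\sqrt N$. Define the $\mathbb R^d$-valued polynomial
$$p(s)=\sum_{k=0}^N\frac{s^k}{k!}\cdot\frac1{2\pi}\int_{|\theta|\le C_3\sqrt{N/m}}(i\sqrt m\theta)^k\chi_{\beta_0}(\theta)\hat T(\theta)\,d\theta.$$
With $\partial=d/ds$, and since $m\le e^N$, we obtain
$$\Phi(\beta)=\big(e^{\Delta_\beta(\partial)}p\big)(0)+O(e^{-N}).\tag{7}$$

Write $p_u=\langle p,u\rangle$, and let $\|p_u\|$ be its supremum norm on $[0,1]$. Markov's polynomial inequality says that $\partial$ has norm at most $2N^2$ on polynomials of degree at most $N$ in this norm.

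Let $r=\varepsilon N^{-4}$ for a small constant $\varepsilon$. The constants $C$ do not depend on $\varepsilon$ until it is fixed at the end of Step 2. If $\|\beta-\beta_0\|\le2r$, then $\sum_{k\ge2}d_k\partial^k$ has norm at most $CrN^4=C\varepsilon$ by (6). The operator $e^{d_1\partial}$ is translation by $d_1$. So if also $s(\beta)\in[0,1]$, then for every unit $u$,
$$|\langle\Phi(\beta),u\rangle-p_u(s(\beta))|\le C\varepsilon\|p_u\|+Ce^{-N}.\tag{8}$$

*Step 2: using curvature.* Set $\eta'=\eta+e^{-N}$. Given $s\in[0,1]$ and a unit tangent $u$, choose $t_\pm$ so that $s(\beta_0+t_\pm e_1\pm ru)=s$. These exist because $h$ increases from $0$ to $1$ along the intercept. As $m\to\infty$ we have $r\to0$ and $m^{-1/2}=o(r^2)$. Taylor's formula therefore gives, uniformly in $s$ and $u$,
$$t_\pm=-\kappa_ur^2/(2\tau)+o(r^2).$$
The hypothesis and (8) yield
$$t_\pm p_{e_1}(s)\pm rp_u(s)\ge-Cr\eta'-C\varepsilon\big(r^2\|p_{e_1}\|+r\|p_u\|\big).\tag{9}$$
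Using the two signs separately, for small $\varepsilon$ we get
$$\|p_u\|\le C(\eta'+r\|p_{e_1}\|).\tag{10}$$

Now take $u=v$, for which $t_++t_-\le-cr^2$. Adding the two inequalities in (9) and using (10) gives
$$p_{e_1}(s)\le C\eta'/r+C\varepsilon\|p_{e_1}\|.$$
The hypothesis at $\beta_0+te_1$ with $t>0$, together with (8), gives $p_{e_1}(s)\ge-C\eta'-C\varepsilon\|p_{e_1}\|$ on $(0,1]$. Fix $\varepsilon$ small enough to absorb the terms in $\|p_{e_1}\|$. Then $\|p_{e_1}\|\le CN^4\eta'$. By (10), the same bound holds for $\|p_u\|$ for every unit vector $u$.

*Step 3: conclusion.* If $\|\beta-\beta_0\|\le\delta$, then $|s(\beta)|\le1$, and (6) shows that $e^{\Delta_\beta(\partial)}-\mathrm{Id}$ has norm at most $C\sqrt m\,\delta N^2$. By (7),
$$\|\Phi(\beta)-\Phi(\beta_0)\|\le C\sqrt m\,\delta N^6\eta'+Ce^{-N}.$$
The claim follows because $\sqrt m\,\delta N^6\le1$. ■

**Proof of Theorem 3** Constants may now depend on $\rho$ and $J$. Let $N=\lceil\log(m/\lambda)\rceil$, which lies in $[\log m,m^{1/17}]$ for large $m$. Let $\delta=c_2m^{-1/2}N^{-6}$ with $c_2$ small.

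Suppose that for every $w$ and every $\beta^*\in U$ there is a minimizer $\bar\beta_w(\beta^*)$ within $\delta$ of $\beta^*$. Conditions (i) and (ii) make this minimizer unique, so by compactness it is continuous in $\beta^*$. We derive a contradiction.

Choose a ball $U'$ about $\beta_0$, of constant radius at most $\rho/2$, throughout which Assumption 2 holds with $\kappa/2$. For $\beta\in U'$ define
$$\omega(\beta)=\max_i\sup_{\|\beta^*-\beta\|\le2\delta}\|\nabla R_i(\beta;\beta^*)-\nabla R_i(\beta;\beta)\|\le2.$$
The map $\beta^*\mapsto\beta+\beta^*-\bar\beta_w(\beta^*)$ sends the closed $\delta$-ball about $\beta$ into itself. By Brouwer's theorem, some $\beta^*$ in that ball has $\bar\beta_w(\beta^*)=\beta$, and so $\sum_iw_i\nabla R_i(\beta;\beta^*)=0$. Hence $\|\sum_iw_i\nabla R_i(\beta;\beta)\|\le2J\omega(\beta)$. Subtracting two weight vectors that differ only in coordinate $i$ gives
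$$\|\nabla R_i(\beta;\beta)\|\le4J\omega(\beta).\tag{11}$$

Convexity of $R_i(\cdot;\beta')$ gives
$$\langle-\nabla R_i(\beta;\beta'),\beta'-\beta\rangle\ge-\|\nabla R_i(\beta';\beta')\|\,\|\beta'-\beta\|.$$
We can therefore apply Proposition 8 with center $\beta$, statistic $T=-\nabla L_i(\beta;\cdot)$, radius $2\delta$, and $\eta$ supplied by (11).

Let $\omega_k$ be the supremum of $\omega$ on the ball of radius $kN^{-4}$ about $\beta_0$. For $k\le N$ and large $m$ these balls lie in $U'$. For $k<N$ and small $c_2$, the proposition gives
$$\omega_k\le Cc_2\,\omega_{k+1}+Ce^{-N}\le e^{-1}\omega_{k+1}+Ce^{-N}.$$
Iterating from $\omega_N\le2$ yields $\omega(\beta_0)\le Ce^{-N}\le C\lambda/m$.

Finally, take $w=(1,\dots,1)$ and $\|\beta^*-\beta_0\|=2\delta$. The interior minimizer $\bar\beta_w(\beta^*)$ is at least $\delta$ from $\beta_0$, and both points are within $2\delta$ of $\beta^*$. By (ii) and (11),
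$$\lambda\delta\le\Big\|\frac1J\sum_i\nabla R_i(\beta_0;\beta^*)\Big\|\le(4J+1)\,\omega(\beta_0)\le\frac{C\lambda}m.$$
This is impossible for large $m$, since $\delta\ge c_2m^{-1/2-6/17}$. ■

### B.5. Generic Curvature and Upper Bounds

**Proof of Lemma 1** Choose $u$ so that $x_j^\top u$ is not constant in $j$. The vector
$$v(\beta)=u-\frac{u^\top\nabla h(\beta)}{e_1^\top\nabla h(\beta)}\,e_1$$
is nonzero and orthogonal to $\nabla h(\beta)$. The function $v(\beta)^\top\nabla^2h(\beta)v(\beta)$ is real analytic on $\mathbb R^d$. At $\beta=e_1$ it equals $\sigma''(1)\operatorname{Var}_j(x_j^\top u)\ne0$, so its zero set has measure zero. ■

**Proof of Theorem 4** Constants here depend on $B$ and $\nu$. Taking traces in Assumption 3 shows that $d\le B^2/\nu$.

(i) At $\beta_0$,
$$\nabla L_i^{\rm Normal}=-\frac{Y_i-\mu_i}{\varsigma_i^2}\nabla\mu_i-\frac{(Y_i-\mu_i)^2-\varsigma_i^2}{2\varsigma_i^4}\nabla\varsigma_i^2,\qquad H_i=\frac{\nabla\mu_i\nabla\mu_i^\top}{\varsigma_i^2}+\frac{\nabla\varsigma_i^2(\nabla\varsigma_i^2)^\top}{2\varsigma_i^4}.$$
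We have $cm\le\varsigma_i^2\le m/4$, the vectors $\nabla\mu_i$ and $\nabla\varsigma_i^2$ have norm $O(m)$, and $\mathbb E(Y_i-\mu_i)^4=O(m^2)$. Thus $\operatorname{tr}\Gamma_i\le Cm$ and $\sum_iH_i\succeq4nm\nu I$, which gives the bound.

(ii) Let $\pi_0$ and $\pi_m$ be the probabilities that $Y_i=0$ and $Y_i=m$. Since $\pi_m/\pi_0=e^{m\bar x_i^\top\beta}$, the loss is the logistic negative log-likelihood conditional on unanimity. It is therefore convex and Fisher consistent. At $\beta_0$,
$$H_i=\Gamma_i=m^2\frac{\pi_0\pi_m}{\pi_0+\pi_m}\,\bar x_i\bar x_i^\top\succeq e^{-Cm}\bar x_i\bar x_i^\top,$$
and Assumption 3 gives the bound.

(iii) We have $\|\nabla h_i\|\le B$ and $\|\nabla^2h_i\|_{\rm op}\le B^2$. The square-root term is a convex $1$-Lipschitz function of $h_i$, so its Hessian is at least $-B^2I$. This gives the stated Lipschitz and strong convexity constants.

Now drop the factor $1/(3B^2)$ and normalize the weights to sum to one, so that each is at least $1/(2J)$. The expected square-root term is at least $|h_i(\beta)-h_i(\beta^*)|$ at $\beta$, and at most $2/\sqrt m$ at $\beta^*$. By Assumption 3, $J^{-1}\sum_i|u^\top\nabla h_i(\beta_0)|\ge\nu/B$ for every unit $u$. Linearizing $h_i$ at $\beta_0$ costs at most $B^2\rho\|\beta-\beta^*\|$, and the quadratic term changes by at most twice that amount. So the weighted risk at $\beta$ exceeds the risk at $\beta^*$ by at least
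$$\Big(\frac\nu{2B}-3B^2\rho\Big)\|\beta-\beta^*\|-\frac2{\sqrt m}\ \ge\ \frac\nu{4B}\|\beta-\beta^*\|-\frac2{\sqrt m}.$$
Every minimizer therefore lies within $8B/(\nu\sqrt m)$ of $\beta^*$. ■
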